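\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}{\mathrm{d}}
\newcommand{\Proj}{\mathrm{Proj}_{[0,1]^n}}
\newcommand{\sketch}{\noindent\textit{Proof Sketch:} }
\newcommand{\restate}{\noindent\textbf{Re-statement}: }

\title{The Exact Penalty Threshold of Clique-Informed Quadratic Optimization for the Maximum Independent Set Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
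The Maximum Independent Set (MIS) problem can be approached by gradient descent on a box-constrained quadratic that charges $\gamma$ for each selected edge and pays $\gamma'$ for each selected non-edge. Alkhouri et al.\ proved that all local minimizers of this objective are maximal independent sets when $\gamma>1+\gamma'\Delta(G')$, where $\Delta(G')$ is the maximum degree of the complement graph. We replace this sufficient condition by an exact one. Let $k$ be the MIS size, and let $k_1$ be the dissociation number, the largest size of a set inducing maximum degree at most one. For every graph and every $\gamma>1+\gamma'(k-1)$, the local minimizers are precisely the maximal independent sets \emph{if and only if} $\gamma\ge 1+\gamma'(k_1-2)$. If $k_1>k$, as holds for almost all graphs, infeasible strict local minimizers exist at all but finitely many positive penalties below this threshold. It follows that, for $k\ge2$, the best condition in terms of the MIS size is $\gamma\ge1+2\gamma'(k-1)$. On dense random graphs the threshold is logarithmic in the number of nodes, whereas the earlier bound is linear. We also give sharp conditions under which all non-binary fixed points are strict saddles and all global minimizers are maximum independent sets.
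\end{abstract}

\section{Introduction}

The Maximum Independent Set (MIS) problem has been known to be $\mathsf{NP}$-hard since the work of Karp \cite{karp}. It asks for a largest set of pairwise non-adjacent nodes in a graph $G$, or equivalently for a Maximum Clique (MC) in the complement graph $G'$.

Besides exact solvers and combinatorial heuristics, there is a family of differentiable methods that run gradient descent on a continuous objective built from the graph. The solver pCQO-MIS of Alkhouri et al.\ \cite{source} belongs to this family. Its objective combines an edge penalty of weight $\gamma$ with an MC term of weight $\gamma'$ that rewards non-adjacent pairs. The reward for a node grows with the number of selected nodes, so a large set can be locally optimal even though it contains edges. The penalty has to be large enough to prevent this.

Two theorems in \cite{source} address the choice of penalty. Theorem~1 there shows that all maximal independent sets are local minimizers if $\gamma\ge1+\gamma'k$, where $k$ is the MIS size. Theorem~2 there shows that no other local minimizers exist if $\gamma>1+\gamma'\Delta(G')$. The second bound can be of the order of the number of nodes even when $k=2$, and the authors note that large penalties make the optimization harder \cite[Remark~3]{source}.

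In this paper, we determine the penalty that is actually needed. It is governed by the \emph{dissociation number} $k_1$, the largest size of a set in which every node has at most one neighbor. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item \textbf{An Exact Threshold for Each Graph}: For every graph and every $\gamma>1+\gamma'(k-1)$, the local minimizers are precisely the maximal independent sets if and only if
\[
\gamma\ \ge\ 1+\gamma'(k_1-2).
\]
This is our main result, Theorem~\ref{th:main}. Its range of $\gamma$ contains the ranges of both theorems of \cite{source}.

\item \textbf{Smaller Penalties}: If $k_1>k$, infeasible strict local minimizers exist at every positive penalty below the threshold, with finitely many exceptions (Theorem~\ref{th:small}). Examples show that neither the hypothesis nor the exceptions can be removed. The key fact is that single-node descent started from a large dissociation set never reaches a smaller set.

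\item \textbf{Saddles and Global Minimizers}: For $\gamma>1+\gamma'(k-1)$, all maximal independent sets are strict local minimizers and all non-binary fixed points are strict saddles (Theorem~\ref{th:maxis}). For $\gamma>1+\gamma'(k+k_1-3)/2$, the global minimizers are the maximum independent sets (Theorem~\ref{th:global}). Both bounds are sharp.

\item \textbf{Benchmark Graphs}: On dense Erd\H{o}s--R\'enyi graphs we locate the threshold to within $O(\gamma')$. It is logarithmic in the number of nodes. We also certify the SATLIB parameters of \cite{source}, which the earlier bound does not cover.
\end{enumerate}

\section{Preliminaries}

\paragraph{Notations:} Throughout, $G=(V,E)$ is a simple graph with $n\ge1$ nodes, and $G'$ is its complement. Their adjacency matrices are $\mathbf{A}_G$ and $\mathbf{A}_{G'}$. We write $\mathcal{N}(v)$ for the neighborhood of $v$ in $G$, and $\Delta(\cdot)$ for maximum degree, taken to be $0$ when there are no nodes. For $S\subseteq V$, the induced subgraph is $G[S]$, its number of edges is $e(S)$, and the indicator vector of $S$ is $\one_S$. For every $v\in V$ we put $\dg_S(v)=|\mathcal{N}(v)\cap S|$. The all-ones vector is $\mathbf{e}_n$. A \emph{MaxIS} is an inclusion-maximal independent set, while an \emph{MIS} is one of maximum size. Their indicators are called MaxIS vectors and MIS vectors.

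\begin{definition}[Dissociation Number]
For an integer $d\ge0$, let $k_d$ be the largest size of a set $S$ with $\Delta(G[S])\le d$. Thus $k=k_0$ is the MIS size. A set with $\Delta(G[S])\le1$ is a \emph{dissociation set}, and $k_1$ is the \emph{dissociation number} \cite{yannakakis}.
\end{definition}

Greedy coloring gives $k_d\le(d+1)k$. In particular, $k\le k_1\le2k$.

\paragraph{Problem Statement:} We study the formulation introduced in \cite{source},
\begin{equation}\label{eq:cqo}
\min_{\x\in[0,1]^n} f(\x):=-\mathbf{e}_n^T\x+\frac{\gamma}{2}\x^T\mathbf{A}_G\x-\frac{\gamma'}{2}\x^T\mathbf{A}_{G'}\x .
\end{equation}
That paper takes $\gamma>1$ and $\gamma'\ge1$. We assume only $\gamma,\gamma'>0$. Write $\bg=\nabla f$. A local minimizer of \eqref{eq:cqo} is \emph{spurious} if it is not a MaxIS vector. Given $G$ and $\gamma'$, we ask which values of $\gamma$ admit spurious local minimizers.

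\begin{definition}[Fixed Points]
A point $\x\in[0,1]^n$ is a \emph{fixed point} if $\x=\Proj(\x-\alpha\bg(\x))$ for some, equivalently every, $\alpha>0$. This means that $\bg_v(\x)\ge0$ when $\x_v=0$, that $\bg_v(\x)\le0$ when $\x_v=1$, and that $\bg_v(\x)=0$ when $\x_v$ is fractional. A binary fixed point is \emph{non-degenerate} if no entry of its gradient is zero. A fixed point is a \emph{strict saddle} if there are a vector $\bh$ and a constant $c>0$ such that, for all small $|t|$, the point $\x+t\bh$ lies in the box and $f(\x+t\bh)=f(\x)-ct^2$.
\end{definition}

Every local minimizer is a fixed point, and no strict saddle is a local minimizer. Earlier work is discussed in Appendix~\ref{app:related}.

\section{Exact Penalties for Clique-Informed Quadratic MIS Optimization}

We first rewrite the optimality conditions in terms of degrees. We then state the results, and finally draw their consequences for the solver.

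\subsection{Degree Reformulation}

The gradient of $f$ has entries
\begin{equation}\label{eq:grad}
\bg_v(\x)=(\gamma+\gamma')\sum_{u\in\mathcal{N}(v)}\x_u-1-\gamma'\sum_{u\ne v}\x_u .
\end{equation}
For real $\ell\ge1$, define
\[
\theta_\ell:=\frac{1+\gamma'(\ell-1)}{\gamma+\gamma'} .
\]
This is a positive affine function of $\ell$ with slope in $(0,1)$. For $S\subseteq V$ and $v\in V$,
\begin{equation}\label{eq:binary}
f(\one_S)=(\gamma+\gamma')\Big(e(S)-\sum_{\ell=1}^{|S|}\theta_\ell\Big),
\qquad
\bg_v(\one_S)=(\gamma+\gamma')\big(\dg_S(v)-\theta_{|S\cup\{v\}|}\big).
\end{equation}
Hence $\one_S$ is a fixed point if and only if
\begin{equation}\label{eq:fixed}
\dg_S(v)\le\theta_{|S|}\quad\text{for all }v\in S,
\qquad
\dg_S(v)\ge\theta_{|S|+1}\quad\text{for all }v\notin S .
\end{equation}
It is non-degenerate exactly when all these inequalities are strict. Since $\theta_{|S|+1}>0$, an independent set that satisfies \eqref{eq:fixed} is a MaxIS.

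Our results involve three values of the penalty:
\begin{equation}\label{eq:gammas}
\gamma_0:=1+\gamma'(k-1),\qquad
\gamma_1:=1+\gamma'(k_1-2),\qquad
\bar\gamma:=\frac{\gamma_0+\gamma_1}{2}.
\end{equation}
They satisfy
\begin{equation}\label{eq:thetas}
\theta_{k+1}=\frac{\gamma_0+\gamma'}{\gamma+\gamma'},\qquad
\theta_{k_1}=\frac{\gamma_1+\gamma'}{\gamma+\gamma'},\qquad
\theta_{(k+k_1+1)/2}=\frac{\bar\gamma+\gamma'}{\gamma+\gamma'} .
\end{equation}

\subsection{Theoretical Results}

We begin with the local structure of fixed points and two degree estimates. We then treat MaxIS vectors, spurious local minimizers, and global minimizers, in that order. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:local}
Let $\x$ be a fixed point and let $S=\{u:\x_u=1\}$.
\begin{enumerate}[label=(\alph*)]
\item If $\x$ has at least two fractional coordinates, it is a strict saddle.
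\item If $\x$ has exactly one fractional coordinate, then $\theta_{|S|+1}$ is an integer and $\theta_{|S|+1}\ge\Delta(G[S])+1$.
\item If $\x$ is binary, it is a local minimizer if and only if the nodes of $Z:=\{v:\bg_v(\x)=0\}$ are pairwise adjacent. If $Z=\emptyset$, it is a strict local minimizer.
\end{enumerate}
\end{lemma}

\sketch The Hessian has zero diagonal and no zero entry off the diagonal, so we can read the second-order behavior from pairs of coordinates. Part (b) follows from \eqref{eq:grad}.

\begin{lemma}\label{lem:degree}
Let $S\subseteq V$ and $d=\Delta(G[S])$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma>\gamma_0$, then $\theta_{|S|+1}<d+1$.
\item If $\gamma\ge\bar\gamma$ and $d\ge2$, then $\theta_{|S|}<d$.
\end{enumerate}
\end{lemma}

\sketch We bound $|S|$ by splitting $S$ into independent sets for (a), and by repeatedly removing dissociation sets for (b).

\begin{theorem}[MaxIS Vectors and Non-Binary Fixed Points]\label{th:maxis}
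If $\gamma>\gamma_0$, then every MaxIS vector is a strict local minimizer of \eqref{eq:cqo}, and every non-binary fixed point is a strict saddle. For every $k\ge2$, each conclusion fails at $\gamma=\gamma_0$ for some graph with MIS size $k$.
\end{theorem}

\sketch Lemma~\ref{lem:degree}(a) makes \eqref{eq:fixed} strict at a MaxIS. It also excludes case (b) of Lemma~\ref{lem:local}.

\begin{remark}
Theorem~\ref{th:maxis} corrects two statements in \cite{source}. First, the condition $\gamma\ge1+\gamma'k$ in Theorem~1 there is sufficient but not necessary: a node outside a MaxIS has at most $k-1$ non-neighbors in it. Second, Lemma~2 there asserts that all local minimizers are binary. Its trace argument does not cover a single fractional coordinate, and Appendix~\ref{app:maxis} gives a counterexample at $\gamma=\gamma_0$. The assertion is true for $\gamma>\gamma_0$, so Theorem~2 of \cite{source} remains valid.
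\end{remark}

To prove that a penalty is too small, we must find a spurious local minimizer in an arbitrary given graph. A maximum dissociation set is a natural candidate, but it need not be a fixed point. Descent may add nodes to it, and these may force other nodes out. The next lemma shows that the losses never exceed the gains.

\begin{lemma}[Trapping Lemma]\label{lem:trap}
Let $D$ be a non-empty dissociation set with $\theta_{|D|}>1$. Starting from $S=D$, apply the following moves in any order for as long as one is available:
\begin{itemize}
\item add a node $v\notin S$ with $\dg_S(v)<\theta_{|S|+1}$;
\item delete a node $v\in S$ with $\dg_S(v)\ge\theta_{|S|}$.
\end{itemize}
The process terminates, and $|S|\ge|D|$ at all times.
\end{lemma}

\sketch Count the edges of $G[S]$ that are not edges of $G[D]$. A deletion between two given sizes removes at least as many of them as an addition between those sizes can create. So the count is zero whenever the size returns to $|D|$, and no deletion is then possible.

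\begin{theorem}[Necessary and Sufficient Condition for Each Graph]\label{th:main}
Let $G$ be any graph and let $\gamma>\gamma_0$. The local minimizers of \eqref{eq:cqo} are precisely the MaxIS vectors of $G$ if and only if
\[
\gamma\ \ge\ \gamma_1=1+\gamma'(k_1-2).
\]
If $\gamma<\gamma_1$, there is a non-degenerate fixed point $\one_S$ with $|S|\ge k_1>k$. It is a spurious strict local minimizer.
\end{theorem}

\sketch For $\gamma\ge\gamma_1$, Lemma~\ref{lem:degree}(b) reduces the question to dissociation sets, and these are too small to sustain an edge. For $\gamma<\gamma_1$, we apply Lemma~\ref{lem:trap} to a maximum dissociation set. The final set is non-degenerate by Lemma~\ref{lem:degree}(a).

\begin{remark}
A node of an MIS has at least $k-1$ non-neighbors, and a node of a maximum dissociation set has at least $k_1-2$. Thus $1+\gamma'\Delta(G')\ge\max\{\gamma_0,\gamma_1\}$ for every graph, and Theorem~\ref{th:main} contains Theorem~2 of \cite{source}. The gain can be a factor of order $n$. For two disjoint cliques of size $n/2\ge2$, the earlier condition is $\gamma>1+\gamma'n/2$, while ours is $\gamma\ge1+2\gamma'$.
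\end{remark}

When $k_1>k$ we have $\gamma_1\ge\gamma_0$, and the description extends to all positive penalties. Define the finite set
\[
\Gamma:=\Big\{\frac{1+\gamma's}{j}-\gamma'\ :\ j,s\in\mathbb{Z},\ 2\le j\le s<n\Big\}.
\]

\begin{theorem}[Arbitrary Positive Penalties]\label{th:small}
Suppose that $k_1>k$, and let $\gamma>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma>\gamma_1$, the binary fixed points, the local minimizers, and the MaxIS vectors coincide.
\item If $\gamma\le\gamma_1$, there is a fixed point $\one_S$ with $|S|\ge k_1$. In particular, $S$ is not independent.
\item If $\gamma<\gamma_1$ and $\gamma\notin\Gamma$, this fixed point can be chosen non-degenerate. It is then a spurious strict local minimizer.
\end{enumerate}
\end{theorem}

\sketch Lemma~\ref{lem:trap} needs no lower bound on $\gamma$, and its final set can be degenerate only if $\gamma\in\Gamma$.

\begin{remark}\label{rem:limits}
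Both restrictions in Theorem~\ref{th:small} are needed. Appendix~\ref{app:examples} gives a tree with $k_1>k$ that has no spurious local minimizer at a value $\gamma\in\Gamma$ below $\gamma_1$. It also gives a graph with $k_1=k$ on which \emph{raising} $\gamma$ creates a spurious local minimizer. So no single threshold describes the case $k_1=k$, $\gamma\le\gamma_0$, and we do not characterize that case.
\end{remark}

For global minimizers, the midpoint of $\gamma_0$ and $\gamma_1$ is enough.

\begin{theorem}[Global Minimizers]\label{th:global}
If $\gamma>\bar\gamma=1+\gamma'(k+k_1-3)/2$, the global minimizers of \eqref{eq:cqo} are precisely the MIS vectors. For all integers $k<k_1\le2k$, there is a graph with these parameters on which this fails for every $\gamma\le\bar\gamma$.
\end{theorem}

\sketch Delete nodes of maximum degree until $k$ remain. Each deletion from a set of size above $k_1$ lowers $f$, by Lemma~\ref{lem:degree}(b). The remaining deletions lower $f$ in total.

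\medskip
Taking the worst case over all graphs with a given MIS size yields three sharp constants.

\begin{corollary}[Optimal Conditions in Terms of the MIS Size]\label{cor:k}
Fix $k\ge2$. Each property below holds for all graphs with MIS size $k$ if and only if the inequality beside it holds.
\begin{enumerate}[label=(\alph*)]
\item Every MaxIS vector is a local minimizer: $\gamma>1+\gamma'(k-1)$.
\item Every global minimizer is an MIS vector: $\gamma>1+\frac32\gamma'(k-1)$.
\item Every local minimizer is a MaxIS vector: $\gamma\ge1+2\gamma'(k-1)$.
\end{enumerate}
\end{corollary}

\sketch Use $k_1\le2k$. The graph of $k$ disjoint edges is extremal in all three cases.

\subsection{Consequences for the Optimization Strategy}

\subsubsection{Momentum-Based Gradient Descent and MaxIS Checking}

Algorithm~1 of \cite{source} runs the updates
\begin{equation}\label{eq:mgd}
\bw[t]=\beta\bw[t-1]+\alpha\bg(\x[t-1]),\qquad
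\x[t]=\Proj(\x[t-1]-\bw[t]),\qquad \bw[0]=\mathbf{0},
\end{equation}
from several initializations. It rounds the results, accepts those that are fixed points, and returns the largest accepted set. For $k_1>k$, Theorem~\ref{th:small} says that this acceptance test is correct if and only if $\gamma>\gamma_1$. Below the threshold, no choice of step size or momentum avoids the spurious minimizers from all initializations.

\begin{proposition}\label{prop:mgd}
Every non-degenerate binary fixed point $\z$ has a neighborhood $U$ in $[0,1]^n$ with the following property. For all $\alpha>0$, $\beta\in[0,1)$ and $\x[0]\in U$, the iterates \eqref{eq:mgd} reach $\z$ in finitely many steps and stay there.
\end{proposition}

The spurious sets in Theorems~\ref{th:main} and~\ref{th:small} are larger than every independent set. If a single run reaches one, the returned set is therefore infeasible. The alternative test in \cite[Remark~6]{source}, which omits the MC term, does reject these sets.

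\subsubsection{Selecting the Penalty}

Computing $\gamma_1$ is $\mathsf{NP}$-hard, even when $k_1>k$. Indeed, replacing every node by two adjacent twins preserves $k$ and makes $k_1=2k$. However, any upper bound on $k$ gives a valid penalty through Corollary~\ref{cor:k}. A lower bound, such as the size of the best solution found so far, gives the following guarantee.

\begin{proposition}\label{prop:incumbent}
Let $\hat k\ge1$ and $\gamma>1+2\gamma'(\hat k-1)$. If $\one_S$ is a fixed point, then either $S$ is a MaxIS of $G$, or every maximal independent set of $G[S]$ has more than $\hat k$ nodes.
\end{proposition}

With this penalty, one greedy pass turns any infeasible binary fixed point into a strictly better solution.

\section{Thresholds on Benchmark Graphs}

We apply the theorems to the two main benchmark families of \cite{source}. All statements here are deductions, and we report no experiments.

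\subsection{Erd\H{o}s--R\'enyi Graphs}

Fix $p\in(0,1)$ and put $b=1/(1-p)$. Fountoulakis, Kang and McDiarmid \cite[Theorem~1]{fkm} proved that, for each fixed $d\ge0$, the random graph $G(n,p)$ satisfies
\begin{equation}\label{eq:fkm}
k_d=2\log_b n+(d-2)\log_b\log_b n+O(1)
\end{equation}
with probability tending to one. The implied constant depends only on $p$ and $d$.

\begin{corollary}\label{cor:er}
With probability tending to one, $G(n,p)$ satisfies $k_1\ge k+3$, so that Theorem~\ref{th:small} applies, and for all $\gamma'>0$ its threshold is
\[
\gamma_1=1+\gamma'\big(2\log_b n-\log_b\log_b n+O(1)\big).
\]
On this event, \eqref{eq:cqo} has a spurious strict local minimizer at $\gamma=1+\gamma'k$.
\end{corollary}

\begin{proof}
By \eqref{eq:fkm}, $k_1-k=\log_b\log_b n+O(1)$ and $\gamma_1$ has the stated form. If $k_1\ge k+3$, then $\gamma_0<1+\gamma'k<\gamma_1$, so Theorem~\ref{th:main} gives the last claim.
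\end{proof}

On these graphs $\Delta(G')=(1-p+o(1))n$. Thus the bound in Theorem~2 of \cite{source} exceeds the threshold by a factor of order $n/\log n$ for fixed $\gamma'$, while the value in Theorem~1 there is too small to exclude spurious minimizers.

\subsection{SATLIB Graphs}

The SATLIB graphs come from the standard reduction from 3-SAT, so their nodes split into triangles, one for each clause. They have at most $1347$ nodes and at most $5978$ edges, and \cite{source} uses $\gamma=900$ and $\gamma'=1$. We get $k\le449$, hence $\gamma_0\le449$ and $\gamma_1\le897$. By Theorem~\ref{th:main}, these parameters admit no spurious local minimizer on any of the graphs. In contrast, an instance with $1347$ nodes has a node of degree at most $8$, so the earlier condition requires $\gamma>1339$.

\section{Conclusion}

The dissociation number determines when clique-informed quadratic optimization has spurious local minimizers. The threshold $1+\gamma'(k_1-2)$ is exact for every graph in the range $\gamma>1+\gamma'(k-1)$. For graphs with $k_1>k$, it is exact over all positive penalties apart from finitely many values. Our bound for global minimizers is sharp for each pair $k<k_1\le2k$, but we have not determined the global threshold of each individual graph.

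\begin{thebibliography}{99}

\bibitem{abello} J.~Abello, S.~Butenko, P.~M. Pardalos, and M.~G.~C. Resende. Finding independent sets in a graph using continuous multivariable polynomial formulations. \emph{J. Global Optim.}, 21:111--137, 2001.

\bibitem{source} I.~R. Alkhouri, C.~Le~Denmat, Y.~Li, C.~Yu, J.~Liu, R.~Wang, and A.~Velasquez. Differentiable quadratic optimization for the maximum independent set problem. In \emph{ICML}, PMLR 267, 2025. arXiv:2406.19532.

\bibitem{bock} F.~Bock, J.~Pardey, L.~D. Penso, and D.~Rautenbach. Relating the independence number and the dissociation number. arXiv:2205.03404, 2022.

\bibitem{bomze} I.~M. Bomze. Evolution towards the maximum clique. \emph{J. Global Optim.}, 10:143--164, 1997.

\bibitem{emine} Y.~Emine and B.~Ghaddar. Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239, 2026.

\bibitem{favaron} O.~Favaron. On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence. \emph{J. Combin. Theory Ser. B}, 39:101--102, 1985.

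\bibitem{fkm} N.~Fountoulakis, R.~J. Kang, and C.~McDiarmid. The $t$-stability number of a random graph. \emph{Electron. J. Combin.}, 17, 2010. arXiv:0809.0141.

\bibitem{gjx} R.~Gheissari, A.~Jagannath, and Y.~Xu. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.

\bibitem{hr} J.~T. Hungerford and F.~Rinaldi. A general regularized continuous formulation for the maximum clique problem. arXiv:1709.02486, 2017.

\bibitem{karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{lovasz} L.~Lov\'asz. On decomposition of graphs. \emph{Studia Sci. Math. Hungar.}, 1:237--238, 1966.

\bibitem{mahdavi} F.~Mahdavi~Pajouh, B.~Balasundaram, and O.~A. Prokopyev. On characterization of maximal independent sets via quadratic optimization. \emph{J. Heuristics}, 19(4):629--644, 2013.

\bibitem{sun} Y.~Sun, I.~R. Alkhouri, C.-H. Huang, A.~Velasquez, S.~Jha, and R.~Wang. Differentiable repairability \& mutations for scalable combinatorial optimization. arXiv:2605.06921, 2026.

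\bibitem{yannakakis} M.~Yannakakis. Node-deletion problems on bipartite graphs. \emph{SIAM J. Comput.}, 10(2):310--327, 1981.

\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Appendix~\ref{app:proofs} contains the proofs, Appendix~\ref{app:examples} the examples of Remark~\ref{rem:limits}, and Appendix~\ref{app:related} the discussion of related work.

\section{Proofs}\label{app:proofs}

For distinct nodes $u,v$, put $H_{uv}=\gamma$ if they are adjacent and $H_{uv}=-\gamma'$ otherwise. Since $f$ is quadratic and has no squared terms,
\begin{equation}\label{eq:taylor}
f(\x+\bh)-f(\x)=\sum_{v}\bg_v(\x)\bh_v+\sum_{\{u,v\}}H_{uv}\bh_u\bh_v ,
\end{equation}
where the last sum runs over unordered pairs of distinct nodes.

\subsection{Proof of Lemma~\ref{lem:local}}

\restate (a) A fixed point with at least two fractional coordinates is a strict saddle. (b) With exactly one, $\theta_{|S|+1}$ is an integer exceeding $\Delta(G[S])$. (c) A binary fixed point is a local minimizer exactly when the nodes of $Z$ are pairwise adjacent, and a strict one if $Z=\emptyset$.

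\begin{proof}
(a) Let $\x_u$ and $\x_v$ be fractional, so that $\bg_u(\x)=\bg_v(\x)=0$. Put $\bh_u=1$ and $\bh_v=-\operatorname{sign}(H_{uv})$, with all other entries zero. For small $|t|$, the point $\x+t\bh$ lies in the box, and \eqref{eq:taylor} gives $f(\x+t\bh)=f(\x)-|H_{uv}|t^2$.

(b) Let $\x_v=t\in(0,1)$. By \eqref{eq:grad}, the equation $\bg_v(\x)=0$ reads $\dg_S(v)=\theta_{|S|+1}$. So $\theta_{|S|+1}$ is a positive integer and $S\neq\emptyset$. For every $u\in S$,
\[
0\ \ge\ \frac{\bg_u(\x)}{\gamma+\gamma'}\ \ge\ \dg_S(u)-\theta_{|S|+t}\ >\ \dg_S(u)-\theta_{|S|+1}.
\]
Hence the integer $\theta_{|S|+1}$ exceeds $\Delta(G[S])$.

(c) Suppose that $Z$ meets both $S$ and $V\setminus S$. By \eqref{eq:binary}, both $\theta_{|S|}$ and $\theta_{|S|+1}$ are then integers. This is impossible, as their difference lies in $(0,1)$. So whenever $\x+\bh$ lies in the box, $\bh_u\bh_v\ge0$ for all $u,v\in Z$. Also, $\bg_v(\x)\bh_v=|\bg_v(\x)||\bh_v|$ for all $v$, because $\x$ is a fixed point.

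If two nodes of $Z$ are non-adjacent, move both coordinates into the box by $t>0$. This changes $f$ by $-\gamma't^2$, so $\x$ is not a local minimizer.

Otherwise, the pairs inside $Z$ contribute non-negative terms to \eqref{eq:taylor}. Every other pair contains a node outside $Z$, so
\[
f(\x+\bh)-f(\x)\ \ge\ \sum_{v\notin Z}|\bh_v|\Big(|\bg_v(\x)|-(\gamma+\gamma')\|\bh\|_1\Big).
\]
For small $\bh$ the right side is non-negative. It is positive if, in addition, $Z=\emptyset$ and $\bh\ne\mathbf{0}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:degree}}

\restate Let $d=\Delta(G[S])$. (a) If $\gamma>\gamma_0$, then $\theta_{|S|+1}<d+1$. (b) If $\gamma\ge\bar\gamma$ and $d\ge2$, then $\theta_{|S|}<d$.

\begin{proof}
(a) We have $|S|\le(d+1)k$ and $1+\gamma'k<\gamma+\gamma'$. Therefore
\[
1+\gamma'|S|\le(d+1)(1+\gamma'k)<(d+1)(\gamma+\gamma').
\]

(b) We use the inequality
\begin{equation}\label{eq:subadd}
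k_j\le k_1+k_{j-2}\qquad(j\ge2).
\end{equation}
It follows from Lov\'asz's decomposition theorem \cite{lovasz}; here is a direct proof in the manner of Favaron \cite{favaron}. Let $\Delta(G[T])\le j$, and choose $D\subseteq T$ maximizing $3|D|-2e(D)$. Deleting a node with at least two neighbors in $D$ would increase this quantity. So would adding a node of $T\setminus D$ with at most one neighbor in $D$. Thus $D$ is a dissociation set and $\Delta(G[T\setminus D])\le j-2$, which proves \eqref{eq:subadd}.

Put $M=(k+k_1-1)/2$. We claim that
\begin{equation}\label{eq:kd}
k_j\le1+jM\qquad(j\ge2).
\end{equation}
For $j=2$, \eqref{eq:subadd} gives $k_2\le k_1+k=1+2M$. For $j=3$, it gives $k_3\le2k_1$. The inequality $2k_1\le1+3M$ is equivalent to $k_1\le3k-1$, which holds because $k_1\le2k$ and $k\ge1$. For $j\ge4$, the claim follows by induction from \eqref{eq:subadd} and $k_1\le2M$.

Finally, $\bar\gamma+\gamma'=1+\gamma'M$. Using $|S|\le k_d$, \eqref{eq:kd} and $d\ge2$, we obtain
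\[
1+\gamma'(|S|-1)\le1+d\gamma'M<d(1+\gamma'M)\le d(\gamma+\gamma').\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:maxis}}\label{app:maxis}

\restate For $\gamma>\gamma_0$, MaxIS vectors are strict local minimizers and non-binary fixed points are strict saddles. For each $k\ge2$, both conclusions can fail at $\gamma=\gamma_0$.

\begin{proof}
Let $I$ be a MaxIS. For $v\in I$ we have $\dg_I(v)=0<\theta_{|I|}$. For $v\notin I$ we have $\dg_I(v)\ge1>\theta_{|I|+1}$, by Lemma~\ref{lem:degree}(a). So $\one_I$ is a non-degenerate fixed point, and it is a strict local minimizer by Lemma~\ref{lem:local}(c).

By Lemmas~\ref{lem:local}(b) and~\ref{lem:degree}(a), no fixed point has exactly one fractional coordinate. Every non-binary fixed point is therefore a strict saddle, by Lemma~\ref{lem:local}(a).

Now let $\gamma=\gamma_0$, so that $\theta_{k+1}=1$. In the graph of $k\ge2$ disjoint edges, each node outside a MaxIS has exactly one neighbor in it, and hence zero gradient. These $k$ nodes are pairwise non-adjacent. By Lemma~\ref{lem:local}(c), the MaxIS vector is not a local minimizer.

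For the second conclusion, take one edge $uv$ together with $k-1$ isolated nodes. The gradient at an isolated node is negative throughout the box, so these coordinates equal $1$ at every minimizer. With them fixed at $1$, the objective is
\[
-\gamma_0(\x_u+\x_v)+\gamma_0\x_u\x_v=\gamma_0(1-\x_u)(1-\x_v)-\gamma_0
\]
up to an additive constant. So $\x_u=1$, $\x_v=1/2$ gives a non-binary global minimizer.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}

\restate Started from a dissociation set $D$ with $\theta_{|D|}>1$, the process of additions and deletions terminates and always satisfies $|S|\ge|D|$.

\begin{proof}
By \eqref{eq:binary}, an addition strictly decreases $f(\one_S)$. A deletion does not increase $f(\one_S)$, and it decreases $|S|$. The pair $(f(\one_S),|S|)$ thus decreases lexicographically, so no set is repeated and the process terminates.

Call the edges of $G[D]$ \emph{old}, and all other edges of $G$ \emph{new}. This labeling stays fixed during the process. Every node of $G$ is incident to at most one old edge. Let $\nu(S)$ be the number of new edges in $G[S]$, and define
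\[
c_\ell:=\lceil\theta_\ell\rceil-1,\qquad
\Phi(S):=\nu(S)-\sum_{\ell=1}^{|S|}c_\ell .
\]
We check that no move increases $\Phi$.
\begin{itemize}
\item Suppose that $v$ is added and the size goes from $\ell-1$ to $\ell$. Then $\dg_S(v)<\theta_\ell$, so $\dg_S(v)\le c_\ell$. Hence $\nu$ rises by at most $c_\ell$, while the sum in $\Phi$ rises by exactly $c_\ell$.
\item Suppose that $v$ is deleted and the size goes from $\ell$ to $\ell-1$. Then $\dg_S(v)\ge\theta_\ell$, so $\dg_S(v)\ge c_\ell+1$. At most one of the removed edges is old. Hence $\nu$ falls by at least $c_\ell$, while the sum in $\Phi$ falls by exactly $c_\ell$.
\end{itemize}

Consider any time at which $|S|=|D|$. From $\Phi(S)\le\Phi(D)$ we get $\nu(S)\le\nu(D)=0$. All edges of $G[S]$ are therefore old, and every $v\in S$ satisfies $\dg_S(v)\le1<\theta_{|S|}$. So no deletion is available. Since the size starts at $|D|$ and changes by one at each move, it never drops below $|D|$.
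\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\restate Let $\gamma>\gamma_0$. If $\gamma\ge\gamma_1$, the local minimizers are precisely the MaxIS vectors. If $\gamma<\gamma_1$, there is a non-degenerate fixed point $\one_S$ with $|S|\ge k_1>k$.

\begin{proof}
\emph{Sufficiency.} Let $\gamma\ge\gamma_1$, so that also $\gamma>\bar\gamma$. By Theorem~\ref{th:maxis}, all MaxIS vectors are local minimizers and all local minimizers are binary.

Let $\one_S$ be a fixed point that is not a MaxIS vector. Then $S$ is not independent, so $d:=\Delta(G[S])\ge1$. By \eqref{eq:fixed} we have $d\le\theta_{|S|}$, and Lemma~\ref{lem:degree}(b) forces $d=1$. Hence $|S|\le k_1$, and \eqref{eq:thetas} gives
\[
1\le\theta_{|S|}\le\theta_{k_1}\le1 .
\]
It follows that
\begin{equation}\label{eq:boundary}
\gamma=\gamma_1,\qquad |S|=k_1,\qquad \theta_{|S|}=1 .
\end{equation}
Now $\gamma_1=\gamma>\gamma_0$ implies $k_1\ge k+2$. Deleting one endpoint of each edge of $G[S]$ leaves an independent set, so $e(S)\ge|S|-k\ge2$. Choose endpoints $u$ and $v$ of two different edges of $G[S]$. Since $d=1$, they are distinct and non-adjacent. Both have degree $1=\theta_{|S|}$ in $S$, and hence zero gradient. By Lemma~\ref{lem:local}(c), $\one_S$ is not a local minimizer.

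\emph{Necessity.} Let $\gamma_0<\gamma<\gamma_1$. Then $k_1\ge k+2$, and $\theta_{k_1}>1$ by \eqref{eq:thetas}. Apply Lemma~\ref{lem:trap} to a dissociation set of size $k_1$. The final set $S$ admits no move, so
\begin{equation}\label{eq:terminal}
|S|\ge k_1,\qquad
\dg_S(v)<\theta_{|S|}\ \ (v\in S),\qquad
\dg_S(v)\ge\theta_{|S|+1}\ \ (v\notin S).
\end{equation}
Put $d=\Delta(G[S])$. By \eqref{eq:terminal} and Lemma~\ref{lem:degree}(a),
\[
d<\theta_{|S|}<\theta_{|S|+1}<d+1 .
\]
Thus $\theta_{|S|+1}$ is not an integer, and the last inequalities in \eqref{eq:terminal} are strict as well. So $\one_S$ is a non-degenerate fixed point, and a strict local minimizer by Lemma~\ref{lem:local}(c). It is spurious because $|S|>k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:small}}

\restate Let $k_1>k$. For $\gamma>\gamma_1$, binary fixed points, local minimizers and MaxIS vectors coincide. For $0<\gamma\le\gamma_1$, some fixed point $\one_S$ has $|S|\ge k_1$. It can be chosen non-degenerate if $\gamma\notin\Gamma\cup\{\gamma_1\}$.

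\begin{proof}
(a) Here $\gamma>\gamma_1\ge\gamma_0$, so Theorem~\ref{th:main} identifies the local minimizers with the MaxIS vectors. By \eqref{eq:boundary}, any other binary fixed point would force $\gamma=\gamma_1$.

(b) If $\gamma<\gamma_1$, then $\theta_{k_1}>1$, and Lemma~\ref{lem:trap} gives a set $S$ satisfying \eqref{eq:terminal}. Its indicator is a fixed point. For $\gamma=\gamma_1$, take positive penalties increasing to $\gamma_1$. There are finitely many subsets of $V$, so one set $S$ with $|S|\ge k_1$ satisfies \eqref{eq:fixed} for infinitely many of these penalties. By continuity, it satisfies \eqref{eq:fixed} at $\gamma_1$.

(c) Let $\gamma<\gamma_1$, take $S$ as in \eqref{eq:terminal}, and put $s=|S|$. If $\one_S$ is degenerate, some $v\notin S$ has $j:=\dg_S(v)=\theta_{s+1}$. Then $j>\theta_{k_1}>1$ and $j\le s<n$. Solving $\theta_{s+1}=j$ gives $\gamma=(1+\gamma's)/j-\gamma'\in\Gamma$. So for $\gamma\notin\Gamma$ the fixed point is non-degenerate, and Lemma~\ref{lem:local}(c) applies.
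\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

\restate For $\gamma>\bar\gamma$, the global minimizers are precisely the MIS vectors. The bound is sharp for all $k<k_1\le2k$.

\begin{proof}
Every MIS vector has value $f^*=-(\gamma+\gamma')\sum_{\ell=1}^k\theta_\ell$. Let $S\subseteq V$ have size $s$. If $s\le k$, then \eqref{eq:binary} gives $f(\one_S)\ge f^*$, with equality only if $s=k$ and $e(S)=0$.

Suppose that $s>k$. Repeatedly delete a node of maximum degree in the current induced subgraph, and let $\delta_\ell$ be this degree when $\ell$ nodes remain. Then $e(S)\ge\sum_{\ell=k+1}^s\delta_\ell$, so
\[
\frac{f(\one_S)-f^*}{\gamma+\gamma'}\ \ge\ \sum_{\ell=k+1}^{s}(\delta_\ell-\theta_\ell).
\]
For $\ell>k_1$ we have $\delta_\ell\ge2$, and the corresponding term is positive by Lemma~\ref{lem:degree}(b). Put $r=\min\{s,k_1\}$. If $r>k$, then $\delta_\ell\ge1$ for $k<\ell\le r$. Since $\theta$ is affine and increasing, these terms sum to at least
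\[
(r-k)\big(1-\theta_{(k+r+1)/2}\big)\ \ge\ (r-k)\big(1-\theta_{(k+k_1+1)/2}\big),
\]
which is positive by \eqref{eq:thetas}. At least one of the two groups of terms is non-empty, so $f(\one_S)>f^*$.

Now let $\x\in[0,1]^n$, and let the random set $R$ contain each node $v$ independently with probability $\x_v$. Since $f$ is multilinear, $f(\x)=\mathbb{E}f(\one_R)\ge f^*$. Equality requires $R$ to be an MIS with probability one. In particular $|R|$ must have zero variance, so $\x$ is binary.

For sharpness, take $k_1-k$ disjoint edges and $2k-k_1$ isolated nodes. This graph has MIS size $k$ and dissociation number $k_1=n$. By \eqref{eq:binary} and \eqref{eq:thetas},
\begin{equation}\label{eq:sharp}
f(\mathbf{e}_n)-f^*=(k_1-k)(\gamma-\bar\gamma).
\end{equation}
For $\gamma\le\bar\gamma$ this is non-positive, although $V$ is not independent.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:k}}

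\begin{proof}
Since $k_1\le2k$, we have $\bar\gamma\le1+\frac32\gamma'(k-1)$ and $\gamma_1\le1+2\gamma'(k-1)$. Since $k\ge2$, we also have $1+2\gamma'(k-1)>\gamma_0$. Sufficiency in (a), (b) and (c) now follows from Theorems~\ref{th:maxis}, \ref{th:global} and~\ref{th:main}, respectively.

For necessity, take $k$ disjoint edges. If $\gamma<\gamma_0$, a node outside a MaxIS has gradient $\gamma-\gamma_0<0$, so the MaxIS vector is not a fixed point. The case $\gamma=\gamma_0$ was treated in Appendix~\ref{app:maxis}. This proves (a). Part (b) follows from \eqref{eq:sharp} with $k_1=2k$. For (c), every entry of $\bg(\mathbf{e}_n)$ equals $\gamma-1-2\gamma'(k-1)$. If this is negative, $\mathbf{e}_n$ is a spurious local minimizer by Lemma~\ref{lem:local}(c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mgd}}

\begin{proof}
Put $\sigma_v=1-2\z_v$, so that $\sigma_v\bg_v(\z)>0$ for all $v$. By continuity, there are $r,c>0$ such that $\sigma_v\bg_v(\x)\ge c$ for all $v$ and all $\x$ in $U:=\{\x\in[0,1]^n:\|\x-\z\|_\infty\le r\}$.

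Suppose that $\x[t-1]\in U$ and that $\sigma_v\bw_v[t-1]\ge0$ for all $v$, as is the case for $t=1$. Then \eqref{eq:mgd} gives $\sigma_v\bw_v[t]\ge\alpha c$, and hence
\[
|\x_v[t]-\z_v|\le\max\big\{0,\ |\x_v[t-1]-\z_v|-\alpha c\big\}.
\]
Both assumptions therefore hold at the next step. By induction, $\x[t]=\z$ for all $t\ge r/(\alpha c)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:incumbent}}

\begin{proof}
If $S$ is not a MaxIS, then $d:=\Delta(G[S])\ge1$. Rearranging $d\le\theta_{|S|}$ and using $d\gamma-1\ge d(\gamma-1)$, we get
\[
|S|\ \ge\ d+1+\frac{d\gamma-1}{\gamma'}\ >\ d+1+2d(\hat k-1)\ \ge\ (d+1)\hat k .
\]
A maximal independent set of $G[S]$ dominates $S$, so it has at least $|S|/(d+1)>\hat k$ nodes.
\end{proof}

\section{Examples on the Hypotheses of Theorem~\ref{th:small}}\label{app:examples}

In both examples $\gamma'=1$.

\subsection{Exceptional Penalties Occur}

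Consider the tree on eight nodes with edges $aa'$ and $au_i$, $u_ib_i$, $b_ib_i'$ for $i=1,2$. It has three disjoint edges and the independent set $\{a',u_1,u_2,b_1',b_2'\}$, so $k=5$. A dissociation set omits a node from each path $u_ib_ib_i'$. If it has six nodes, it contains $a$ and $a'$, and must then equal $D:=V\setminus\{u_1,u_2\}$. Thus $k_1=6$ and $\gamma_1=5$.

Take $\gamma=5/2$, so that $\theta_\ell=2\ell/7$. We show that no local minimizer is spurious.

By Lemma~\ref{lem:local}(a) and (b), a non-binary local minimizer has one fractional coordinate, and its coordinates equal to $1$ form a dissociation set of size six. This set is $D$. By symmetry, we may assume $\x_{u_1}=t\in(0,1)$ and $\x_{u_2}=0$. But then $\bg_{u_2}(\x)=-t<0$, so $\x$ is not a fixed point.

Now let $\one_S$ be a fixed point with $e(S)\ge1$. Then $\theta_{|S|}\ge1$, so $|S|\ge4$. By \eqref{eq:fixed}, each node outside $S$ has at least two neighbors in $S$. In particular, $S$ contains the three leaves.
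\begin{itemize}
\item The case $|S|=8$ is impossible, because $a$ has degree $3>\theta_8$.
\item If $|S|=7$, the missing node has at least $\theta_8>2$ neighbors, so it is $a$. Then $b_1$ and $b_2$ are non-adjacent and have zero gradient.
\item If $|S|\le6$, then $\theta_{|S|}<2$ and $S$ is a dissociation set. If $b_1,b_2\notin S$, then $u_1,u_2\in S$ and $a\notin S$, which contradicts $e(S)\ge1$. So we may assume $b_1\in S$. This forces, in turn, $u_1\notin S$, $a\in S$, $u_2\notin S$ and $b_2\in S$. Hence $S=D$, and $u_1$ and $u_2$ are non-adjacent and have zero gradient.
\end{itemize}
By Lemma~\ref{lem:local}(c), $\one_S$ is not a local minimizer.

\subsection{No Threshold Need Exist When $k_1=k$}

Take an edge $uv$, an independent set $X$ of four nodes joined to both $u$ and $v$, and a set $Y$ of seven isolated nodes. Then $k=k_1=11$ and $\gamma_0=11$. Every fixed point equals $1$ on $Y$, since the gradient there is always negative.

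Let $\gamma=3$. At any fixed point, the gradient on $X$ is at most $-1+6-7<0$, so the point equals $1$ on $X$. The gradient at $u$ and $v$ is then at least $-1+12-7>0$. So the MIS vector $\one_{X\cup Y}$ is the only fixed point.

Let $\gamma=6$ and $S=\{u,v\}\cup Y$. The gradient at $\one_S$ is $-2$ at $u$ and $v$, is $4$ on $X$, and is negative on $Y$. So $\one_S$ is a spurious strict local minimizer.

For $\gamma>11$, there is again no spurious local minimizer, by Theorem~\ref{th:main}.

\section{Related Work}\label{app:related}

\textbf{1) Box-Constrained MIS Formulations:} Abello et al.\ \cite{abello} studied continuous polynomial formulations of MIS. Mahdavi Pajouh et al.\ \cite{mahdavi} described the binary local optima of the quadratic one in terms of induced subgraphs. These objectives have no MC term. The objective \eqref{eq:cqo}, the analysis of its gradient at binary points, and the fixed-point test are due to Alkhouri et al.\ \cite{source}. To our knowledge, their condition $\gamma>1+\gamma'\Delta(G')$ was the best one available for excluding its spurious local minimizers. The later work of Sun et al.\ \cite{sun} studies where projected gradient methods stall on the objective without the MC term.

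\medskip\noindent
\textbf{2) Clique and Biclique Formulations:} Regularized Motzkin--Straus programs on the simplex have local optima that correspond to maximal cliques \cite{bomze,hr}. Gheissari et al.\ \cite{gjx} analyze a discrete energy on node subsets that rewards edges and penalizes non-edges, in the planted clique model. Closest in aim is the work of Emine and Ghaddar \cite{emine} on a formulation of maximum-edge biclique over non-negative unit vectors. They replace penalties that grow with the graph by one that depends on the optimal value and is sharp in the worst case up to an additive $1/2$. Corollary~\ref{cor:k} is a result of that kind for \eqref{eq:cqo}, while Theorems~\ref{th:main} and~\ref{th:small} give the threshold of the individual graph.

\medskip\noindent
\textbf{3) Sets of Bounded Degree:} The dissociation number goes back to Yannakakis \cite{yannakakis}. Bock et al.\ \cite{bock} compare it with the MIS size using exchanges on maximum dissociation sets. Favaron \cite{favaron} proved that, for each $j\ge1$, every graph has a set of maximum induced degree below $j$ in which every outside node has at least $j$ neighbors. Conditions \eqref{eq:fixed} are a version of this property in which $j$ depends on the size of the set, and the use of a potential that trades nodes against edges comes from that work. Lemma~\ref{lem:trap} adds a lower bound on the size along the whole descent, obtained by leaving the edges of the starting set out of the potential.

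\end{document}
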